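# Fully Byzantine-Resilient Communication and Learning on Unknown Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how $n$ agents that know only their neighbors can exchange information exactly, and hence learn together, when up to $F$ of them are Byzantine. Dolev showed in 1981 that vertex connectivity $2F+1$ is the threshold for this task. Without signatures, however, the protocols in the literature that attain the threshold have exponential worst-case cost. We give a deterministic, error-free protocol that attains it with $n^{O(1)}$ rounds, communication and computation, where the exponent does not depend on $F$. The protocol uses no cryptography. It reads one fixed public string, which the adversary may know and for which almost every choice works. As consequences, Byzantine agreement takes polynomial time on unknown networks under Dolev's optimal conditions, and multi-agent actor-critic learning can be made exactly immune to Byzantine relays.

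## I. Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with private rewards optimize their average reward by talking to their neighbors. Actor-critic methods for this task converge on attack-free networks [1], but one adversarial agent can redirect the whole team [2]. Defenses based on trimming and projection [3] reach only a neighborhood of the attack-free limit. They also need $(2F+1)$-robust graphs [4], a property that is coNP-complete to check [5].

Two effects cause the loss. A Byzantine agent can misreport its own reward, which cannot be corrected [6]. It can also corrupt what honest agents tell each other. Lee and Panagou [7] recently eliminated corrupted messages altogether by comparing two-hop copies. Their guarantee requires a redundancy condition on the graph, and it assumes that all agents are honest and only $F$ transmissions per step are altered. This leaves a basic question: can corrupted messages be eliminated efficiently against Byzantine *agents*, on every graph where this is possible at all?

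Dolev [8] settled possibility: the threshold is vertex connectivity $2F+1$. If the graph is known, one sends copies along disjoint paths. If it is unknown, Dolev's protocol floods all paths. That protocol and its variant [9] send exponentially many messages and decode by solving NP-hard packing or covering problems; see [10], which reduces the cost observed in simulations. Other protocols rely on signatures [11], or have polynomial-size messages only with authentication [12]. The protocol of [13], for corrupted edges, is exponential in their number. To our knowledge, no polynomial protocol for Byzantine agents at Dolev's threshold was known, even with unlimited local computation.

### Contributions

- We give a deterministic polynomial-time protocol for exact all-to-all communication on every unknown $(2F+1)$-connected graph with $F$ Byzantine agents (Theorem 1).
- We deduce polynomial-time Byzantine agreement under Dolev's conditions, and an actor-critic method in which a Byzantine agent's messages can affect only its own reward report (Theorem 2).
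- We introduce the mechanism behind these results. Whenever an attack prevents the network from building its routes, it gives the agents a substantially better estimate of the Byzantine set. This can happen only a constant number of times.

Several ingredients adapt known ideas. Short connecting paths between dominating sets, and their random merging, come from Censor-Hillel, Ghaffari and Kuhn [14]. Our estimates are updated as in the perceptron and weak regularity arguments [15]. We also use sublinear expansion [16], the passage from isoperimetry to resistance [17], spectral bounds from orientations [18], refinement of views [19], and Adleman's method of fixing random bits [20].

## II. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1_S$ for the indicator vector of $S$. Constants, including exponents of polynomials, do not depend on $n$ or $F$. Random choices are made from fair bits with exponentially small error, which does not affect our bounds.

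We use two elementary facts.

- *Averaging:* a $[0,1]$-valued random variable with mean at least $p$ is at least $p/2$ with probability at least $p/2$.
- *Schur test:* let $D=\operatorname{diag}(d)$ with $d>0$. If a nonnegative matrix $Q$ has row sums at most $\alpha d$ and column sums at most $\beta d$, then $\|D^{-1/2}QD^{-1/2}\|\le\sqrt{\alpha\beta}$.

## III. Preliminaries

Agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous rounds over a fixed undirected graph $\mathcal G$. Each agent knows $n$, $F$, its own identifier and those of its neighbors, and it knows which neighbor delivered each message. It knows nothing else about $\mathcal G$.

### A. Actor-Critic Learning

A known set $\mathcal L\subseteq\mathcal V$ of agents are learners, and any others only relay. At step $t$, learner $i$ observes the states $s_t,s_{t+1}$, the joint action $a_t$ and a private $k$-bit reward $r^i_{t+1}\in[-r_{\max},r_{\max}]$. Let $\bar r_{t+1}$ be the average reward, and let $\phi_t=\phi(s_t)$ and $f_t=f(s_t,a_t)$ be feature vectors. With a common initialization and exact averaging, the attack-free algorithm of [1], in the form used in [7], is

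$$
\begin{aligned}
v_{t+1}&=v_t+\alpha^v_t\big(\bar r_{t+1}+(\gamma\phi_{t+1}-\phi_t)^\top v_t\big)\phi_t,\\
\lambda_{t+1}&=\lambda_t+\alpha^\lambda_t\big(\bar r_{t+1}-f_t^\top\lambda_t\big)f_t,\\
\theta^i_{t+1}&=\operatorname{Proj}\Big[\theta^i_t+\alpha^\theta_t\big(f_t^\top\lambda_t+(\gamma\phi_{t+1}-\phi_t)^\top v_t\big)\nabla\log\pi^i_{\theta^i_t}(a^i_t\mid s_t)\Big].
\end{aligned}\tag{1}
$$

Only $\bar r_{t+1}$ requires communication.

### B. Byzantine-Resilient Communication

**Definition 1 ($F$-total Byzantine attack).** An unknown fixed set $\mathcal B$ of at most $F$ agents is controlled by an omniscient adversary of unlimited computing power. These agents may send arbitrary and different messages to their neighbors. All other agents are *honest*. We write $b=\mathbf 1_{\mathcal B}$.

**Assumption 1.** $\mathcal G$ is $(2F+1)$-vertex-connected.

We use only the consequence that $\mathcal G-\mathcal B$ is $(F+1)$-connected.

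**Problem 1.** Each agent holds a $k$-bit message. Every honest agent must output the message of every honest agent, attributed to its sender.

Problem 1 is unsolvable if $\mathcal G$ has a vertex cut of size at most $2F$ [8].

## IV. Method

Flooding is expensive because Byzantine agents can invent exponentially many plausible messages, and an honest relay cannot tell which to drop. Our main task is to deliver each message within a list of polynomial size. Exact delivery then follows by linear programming.

To this end, a sample of honest agents, the anchors, grows clusters. Each anchor holds an estimate $w$ of $b$, and it believes evidence only if the evidence is spread over many paths of small estimated weight. If the anchor is deceived, that evidence gives a direction in which $\|w-b\|^2$ drops by $\Omega(F)$. We show that either the growth succeeds, or every anchor receives such an improvement among polynomially many candidates. A single $O(\log n)$-bit guess identifies the improvements at all anchors at once. Only a constant number of improvements is possible, so all sequences of guesses can be tried.

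### A. Channels, Anchors and Weights

**Definition 2 (List channel).** In a list channel, each participant sends one message of known length and receives, for each sender, a list of candidates. The list size is polynomial in $n$, and the cost is polynomial in $n$ and the message length. We say that $x$ *hears* $y$ if the message of $y$ is on the corresponding list of $x$ in every use of the channel during the period considered. Everyone hears itself.

A union of polynomially many list channels is a list channel. So is the composition of a constant number of *hops*, in which participants forward all their lists. Malformed or oversized messages are always ignored.

The *short channel* carries a separate message along every sequence of at most 11 distinct identifiers, with each agent forwarding to the next if it is a neighbor. A message sent along a path of $\mathcal G-\mathcal B$ arrives intact. Conversely, if a message arrives, then every final segment of its sequence that avoids $\mathcal B$ is a path of $\mathcal G$.

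With $C_0=2\cdot10^6$, fix the constants

$$
\begin{gathered}
\delta=10^{-2},\quad \sigma=10^{-6},\quad \tau=\frac{\sigma}{100},\quad K_0=\frac{16C_0}{\sigma^2},\quad \eta=\frac1{48K_0},\\
E=\frac8\eta,\quad R=2E+8,\quad \zeta=\frac{\sigma}{100E},\quad K_1=\frac{24}{\zeta},\quad K_2=\frac{16K_1}{\delta^2},\\
\epsilon=\min\Big\{\frac{\tau^2}{K_1},\frac{\sigma\eta^2}{400}\Big\},\quad \rho=\frac12\min\Big\{\frac{\tau^2}{K_2},\frac\epsilon4\Big\}.
\end{gathered}
$$

Until Theorem 1 we assume that $F$, and hence $n$, exceeds a sufficiently large constant.

Let $\mathcal W$ be the set of vectors in the polytope $\{w\in[0,1]^n:\sum_uw(u)\le F\}$ whose entries are multiples of $n^{-2}$. Let $\Pi$ denote Euclidean projection onto this polytope followed by rounding down. Rounding can increase the distance to $b$ only in the coordinates of $\mathcal B$, so

$$
\|\Pi(z)-b\|^2\le\|z-b\|^2+2F/n^2\le\|z-b\|^2+\rho F. \tag{2}
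$$

The protocol consists of *stages*. A stage starts with a commonly known set $X$ of *anchors*, each holding a vector $w_x\in\mathcal W$. We analyze a stage under the following hypothesis.

> **(H)** All anchors are honest, every honest agent has a neighbor in $X$, and $\|w_x-b\|^2\le\Psi$ for all $x\in X$.

A *link* is a sequence of at most 7 distinct identifiers whose two ends are anchors and whose *inner nodes* are not. It is *honest* if it is a path of $\mathcal G-\mathcal B$. Links are *disjoint* if they share no inner node.

Anchors send probes along all links. The *record* of $x$ consists of $w_x$ and the links along which a probe reached $x$. A link is *listed* if it is in the records of both ends. Honest links are listed, and a recorded link that avoids $\mathcal B$ is honest.

Each anchor keeps a *log* of vectors in $\mathcal W$. To *test* a vector $q$, anchor $x$ adds $\Pi(w_x+\tau Fq/K_2)$ to its log. Every tested vector will satisfy $F\|q\|^2\le K_2$. An anchor is *informed* once its log contains some $w$ with $\|w-b\|^2\le\Psi-\rho F$. Anchors do not know whether they are informed.

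### B. Flows and Fused Sets

Consider a digraph in which each arc is either *free* or labeled by a link. The *$w$-length* of a walk is the sum of $w(u)$ over the inner nodes $u$ of its links, with multiplicity. A *flow* is a probability distribution on walks between two fixed vertices. Its *load* $\ell(u)$ is the expected number of occurrences of $u$ as an inner node.

**Definition 3.** A *$(w,\delta',K)$-flow* is a flow whose walks all have $w$-length at most $1-\delta'$ and whose load satisfies $F\|\ell\|^2\le K$.

For $w\in\mathcal W$, such a flow can be found in polynomial time if it exists. Pair each vertex with the length accumulated so far, minimize $\|\ell\|^2$ over unit flows in this product graph by convex quadratic programming [21], and decompose the result into paths.

Given a partition of a set of anchors, a flow *between two parts* may move freely within every part.

**Definition 4 (Fused set).** A set $A\subseteq X$ is *fused* if its partition into singletons can be coarsened to $\{A\}$ by a sequence of merges of the following kind. Each merge joins two parts between which there is a $(w_z,\delta,K_1)$-flow, for some $z\in A$, on listed links with both ends in $A$. The set is *sound* if, in some such sequence, every flow avoids $\mathcal B$ with probability at least $\delta/2$.

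A flow remains available when the partition is coarsened. Hence the union of two intersecting fused sets is fused, and likewise for sound sets.

Given the records of a set $\mathcal M\ni x$, the largest fused subset of $\mathcal M$ containing $x$ can be computed in polynomial time. Merge greedily, restrict $\mathcal M$ to the part containing $x$, and restart until $\mathcal M$ stops shrinking.

A *route* is a sequence of distinct anchors in which consecutive anchors are joined by specified sequences of the short channel. Proposition 1 in Section V turns the merge sequence of a sound set into polynomially many routes, such that every two members are joined by a route in $\mathcal G-\mathcal B$.

### C. Decoding a List Channel

The next procedure turns lists into explicit graphs. It is run simultaneously for every verifier $x$.

**Algorithm 1 (Copy graphs).** Let $L$ bound the list size, and let $t_1=nL+2n+1$. The transcript $T_z^0$ of participant $z$ is its message. For $t=0,\dots,t_1$:

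1. Each $z$ sends $T^t_z$ to $x$, which numbers the candidates to form a list $\Lambda^t_z$. The list $\Lambda^t_x$ contains only $T^t_x$.
2. The verifier sends out a *query* consisting of all lists formed so far.
3. If $z$ finds $T^t_z$ in $\Lambda^t_z$, it sends its position along each of its links. It then appends the positions received, indexed by link, to obtain $T^{t+1}_z$. Otherwise it stops.

A participant receives up to $L$ versions of each query. It acts separately on every version that extends one it was still following, and it tags its responses with the version. The verifier reads only responses to its true query.

Let $\Gamma^t_z$ be the set of time-$t$ prefixes of members of $\Lambda^{t_1}_z$. Call $t<t_1$ *stable* if $|\Gamma^{t+1}_z|=|\Gamma^t_z|$ for all $z$. These sizes are nondecreasing and at most $L$, so there are at least $2n+1$ stable times.

For each of the first $2n+1$ stable times $t$, the verifier forms a digraph. Its vertices are the elements of the sets $\Gamma^t_z$, called *copies* of $z$. Each copy carries a message, and the copy of $x$ is the *root*. A copy of $z$ has a unique extension in $\Gamma_z^{t+1}$. If this extension reports position $i$ on a link to $z'$, we draw an arc labeled by that link to the $i$-th element of $\Lambda^t_{z'}$, provided that element is a copy.

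When anchors *decode* a channel, they run Algorithm 1, and $x$ processes each graph as follows. As long as some ordered pair of copies has a $(w_x,\delta/2,K_2)$-flow but no free arc, $x$ adds that free arc and tests the load of the flow. A copy is *accepted* if it is the root or the head of a free arc from the root. Finally, $x$ outputs a message for $y$ if a copy of $y$ carrying it is accepted in at least $n+1$ graphs.

### D. The Protocol

Each anchor $x$ holds a *cluster* $C_x$, initially $\{x\}$, and a set of *installed* routes, initially empty. The *route channel* carries messages in both directions along routes, with each anchor serving exactly the routes it has installed. The *leader* of $x$ is the smallest member of $C_x$. Anchors talk to their leaders by decoding the route channel.

The leader of a cluster $Z$, whose weight vector we denote by $w_Z$, builds two families of disjoint links leaving $Z$.

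- The *forward family* $\mathcal F(Z)$ is chosen greedily from the members' records, among links with one or two inner nodes, all satisfying $w_Z\le\eta$. The choice stops at $\lfloor F/10\rfloor$ links or when no link can be added.
- The *mutual family* $\mathcal P(Z)$ is built by examining all links with one to three inner nodes in a fixed common order. The leader approves a link leaving $Z$ if its inner nodes satisfy $w_Z\le2\eta$ and lie on no link already in $\mathcal P(Z)$. The two ends exchange approvals along the link. The link is added if the leader approved it and an approval arrived.

For each family with at most $100F$ links, the leader tests $\mathbf 1_S/F$, where $S$ is the set of its inner nodes.

These families define the *walk channel* between leaders. Each nonempty family splits a total coefficient of $1/2$ equally among its links. Let $t_0=2\lceil\log_2n\rceil$, and fix an integer constant $c_0$ with $t_0n^{-c_0}<(\sigma/2)^{t_0}n^{-4}$.

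For each sender, every leader keeps a measure on messages of total mass at most one. Initially the sender has unit mass on its message, and all others have zero. In each of $t_0$ steps, anchors send their leader's measure along all links and report what they receive. The leader forms the combination given by its coefficients and rounds all masses down to multiples of $n^{-c_0}$. Its list consists of all messages that ever had positive mass.

From now on, a *hop* is one use of the union of the short, route and walk channels.

**Algorithm 2 (One stage, at anchor $x$).** Form the record, and test $-\mathbf 1_S/F$ for $S=\{u:w_x(u)>1-3\delta\}$. Then run $n^2+1$ *epochs*, each as follows.

1. Build the forward and mutual families.
2. Send and decode records over $R$ hops. Let $\mathcal M$ be the set of anchors whose records were output. For the weight vector $w'\in\mathcal W$ of every candidate record received, log $\Pi((w_x+w')/2)$.
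3. Repeat $n$ times:
   - Compute the largest fused $A\subseteq\mathcal M$ containing $x$. Test the loads in its merge sequence, and compute its routes by Proposition 1.
   - Send and decode route lists over $R$ hops. Install every list that is output.
   - Echo the lists just installed, and decode the echoes over $R$ hops.
   - Delete from $\mathcal M$ each member of $A$ that did not echo the list of $x$. If none was deleted and $|A|>|C_x|$, set $C_x\leftarrow A$.
4. Send the log over $R$ hops, without decoding. Add all received vectors of $\mathcal W$ to the *pool* of $x$.

For a vector $\xi\in\{0,\dots,\kappa\}^n$, called a *seed*, put $\hat b_\xi=\mathbf 1-2F\xi/\kappa$. The number $\kappa$ and a polynomial list $\Xi$ of seeds are given by Lemma 1.

**Algorithm 3 (Set-up).** For each $\xi\in\Xi$, run a stage with $X=\{u:\xi(u)>0\}$ and all weights zero. After a stage has ended, run one child stage for each $\xi'\in\Xi$. The child has the same anchors and starts afresh, except that $w_x$ is a minimizer of $\|w\|^2-2\langle w,\hat b_{\xi'}\rangle$ over the pool of $x$ in the parent. Continue to depth $\lceil2/\rho\rceil+1$.

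Algorithm 3 runs polynomially many stages. Within a stage, channels are nested to constant depth, and neither list sizes nor the number of tests depend on message lengths. Hence logs, pools and the cost to honest agents are bounded by fixed polynomials, whether or not (H) holds. These bounds for a single stage do not depend on $\Xi$.

### E. Theoretical Analysis

Let $N\ge n$ be a polynomial bound on the total size of the pools of one stage.

**Lemma 1 (Seeds).** There are $\kappa=O(\log n)$ and a random polynomial list $\Xi$ with the following property, which fails with probability at most $2^{-n-1}$. For every $\mathcal B$ and every $N$ vectors $w\in\mathcal W$, some $\xi\in\Xi$ vanishes on $\mathcal B$ and satisfies $|\langle w,\hat b_\xi-b\rangle|\le\rho F/8$ for all these $w$.

*Proof.* Draw the entries of $\xi$ independently from $\mathrm{Bin}(\kappa,1/(2F))$. Then $\xi$ vanishes on $\mathcal B$ with probability at least $2^{-\kappa}$. Given this event,

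$$
\langle w,\hat b_\xi-b\rangle=\frac{2F}{\kappa}(\mathbb EY-Y),\qquad Y=\sum_{u\notin\mathcal B}w(u)\xi(u).
$$

The variable $Y$ is a sum of independent $[0,1]$-valued terms and has mean at most $\kappa/2$. By Bernstein's inequality, the required bound fails with probability at most $2e^{-\Omega(\rho^2\kappa)}$. This is at most $1/(2N)$ for a suitable $\kappa=O(\log n)$.

Thus one draw serves a fixed instance with probability at least $2^{-\kappa-1}=n^{-O(1)}$. There are $2^{n^{O(1)}}$ instances, so polynomially many independent draws serve them all. ∎

Lemmas 2, 4, 5 and 7 assume (H).

**Lemma 2 (Uninformed anchors).** If $x$ is uninformed, then:

(a) $\langle b-w_x,q\rangle<\tau$ for every $q$ it has tested;

(b) $\|w_x-w_y\|^2\le\epsilon F$ whenever the true record of $y$ was among its candidates;

(c) at most $F/10$ honest agents $u$ have $w_x(u)>1-3\delta$.

*Proof.* If (a) fails, then

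$$
\|w_x+\tau Fq/K_2-b\|^2\le\Psi-2\tau^2F/K_2+\tau^2F/K_2\le\Psi-2\rho F.
$$

If (b) fails, the parallelogram law gives $\|(w_x+w_y)/2-b\|^2\le\Psi-\epsilon F/4\le\Psi-2\rho F$. In both cases $x$ is informed by (2). For (c), apply (a) to the first test of Algorithm 2. It gives $(1-3\delta)|S\setminus\mathcal B|-3\delta F<\tau F$. ∎

We will repeatedly use the following consequence of the Cauchy–Schwarz inequality:

$$
\|w-w'\|^2\le\epsilon F\ \text{ and }\ F\|\ell\|^2\le K_1\quad\Longrightarrow\quad\langle|w-w'|,\ell\rangle\le\tau. \tag{3}
$$

**Lemma 3 (Copy graphs).** Let the verifier $x$ be honest. In at least $n+1$ of its graphs, one can designate *genuine* copies so that:

(a) the root is genuine, and a genuine copy belongs to an honest participant and carries its true message;

(b) an arc from a genuine copy, labeled by a link that avoids $\mathcal B$, ends at a genuine copy;

(c) every honest participant that hears $x$ and is heard by $x$ has a genuine copy, and every honest link between two such participants labels arcs between their genuine copies in both directions.

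*Proof.* Call an honest $z$ *active* at $t$ if it sends its position in step $t$ for the true query. A copy at time $t$ is genuine if it is the true transcript of a participant active at $t$. For each $z$, the times at which it has a genuine copy form an initial interval. Exclude the last time of each such interval. At least $n+1$ of the graphs remain.

At a remaining time $t$, the true extension of each genuine copy lies in $\Gamma^{t+1}_z$, so it is the unique extension. Arcs from genuine copies therefore record what was really received. A position received along a link avoiding $\mathcal B$ was really sent by the other end, which was therefore active. That position points to its true transcript. This proves (a) and (b).

A participant as in (c) is always active, and its true transcript lies in $\Lambda^{t_1}_z$. Positions sent along honest links arrive, which proves (c). ∎

**Lemma 4 (Decoding).** An anchor $x$ that remains uninformed never outputs a false message. Suppose also that $A\ni x$ is sound and that, for each $z\in A$, the anchors $x,z$ hear each other and $\|w_x-w_z\|^2\le\epsilon F$. Then $x$ outputs the messages of all members of $A$.

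*Proof.* By Lemma 2(a), each flow used to add a free arc satisfies $\langle b,\ell\rangle<1-\delta/2+\tau<1$. So one of its walks avoids $\mathcal B$. In the graphs of Lemma 3, induction now shows that free arcs from genuine copies end at genuine copies. A false message is therefore accepted in at most $n$ graphs.

For the second claim, take a $(w_z,\delta,K_1)$-flow in the sequence witnessing that $A$ is sound. By (3), its walk has $|w_x-w_z|$-length above $\delta/2$ with probability at most $2\tau/\delta\le\delta/4$. Condition on the walk avoiding $\mathcal B$ and having such length at most $\delta/2$. This event has probability at least $\delta/4$, so we obtain a $(w_x,\delta/2,K_2)$-flow on honest links.

By Lemma 3(c), this flow and its reverse lift to genuine copies. Induction along the merge sequence shows that any two genuine copies in the same part receive a free arc. Hence all genuine copies of members of $A$ are accepted in at least $n+1$ graphs. ∎

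**Lemma 5 (Clusters).**

(a) If $x$ is uninformed, then $C_x$ is sound, and $x$ and each member of $C_x$ hear each other permanently over the route channel.

(b) Let $A$ be sound. Suppose that throughout an epoch its members remain uninformed and hear each other within $R$ hops. Then $|C_x|\ge|A|$ for all $x\in A$ at the end of that epoch.

*Proof.* (a) The records used by $x$ are true by Lemma 4. Lemma 2 and (3) give $\langle b,\ell\rangle\le1-\delta+2\tau\le1-\delta/2$ for each flow in its merge sequence, so $C_x$ is sound. The decoded echoes are true as well, so every member has installed the routes of $x$. Now apply Proposition 1.

(b) By Lemmas 2(b) and 4, the members of $A$ decode each other's messages. Hence $A\subseteq\mathcal M$, no member of $A$ is ever deleted, and the fused set computed by $x$ always contains $A$. Fewer than $n$ repetitions can delete an anchor, so some repetition deletes none. ∎

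The next lemma is purely linear-algebraic. Consider at most $n$ indices, numbers $1\le d(Z)\le n$, and $D=\operatorname{diag}(d)$. Let $Q\ge0$ be a matrix such that $P=D^{-1}Q$ is substochastic. Put unit mass at one index and apply $P$ for $t_0$ steps, erasing entries below $n^{-3}$ after each step. The *range* of that index is the set $\mathcal R$ of indices that ever retain mass.

**Lemma 6.**

(a) Let $\hat Q$ be the restriction of $D^{-1/2}QD^{-1/2}$ to $\mathcal R$. If all rows of $P$ indexed by $\mathcal R$ sum to at least $0.9$, then $\|\hat Q^2\|>1/4$.

(b) Let $Q$ be the adjacency matrix of an undirected multigraph with degrees at most $d$. If $\|D^{-1/2}QD^{-1/2}\|>2\sqrt s$, then in some nonempty induced subgraph every vertex $Z$ has degree above $s\,d(Z)$.

*Proof.* (a) The final mass is at least $0.9^{t_0}-t_0n^{-2}>1/n$. It is also at most $(\sum_Zd(Z))^{1/2}\|\hat Q^{t_0}\|\le n\|\hat Q^2\|^{t_0/2}$. If $\|\hat Q^2\|\le1/4$, the latter bound is at most $1/n$.

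(b) Otherwise we can repeatedly delete a vertex $Z$ of remaining degree at most $s\,d(Z)$, orienting its remaining edges outward. By the Schur test, the normalized matrix of this orientation has norm at most $\sqrt s$. Adding its transpose gives a contradiction. ∎

We can now prove the central dichotomy.

**Lemma 7 (Improvement or success).** At the end of a stage, at least one of the following holds.

(i) The pool of every anchor contains some $w$ with $\|w-b\|^2\le\Psi-\rho F$.

(ii) All anchors permanently hear each other within $2E$ hops of the short and route channels.

*Proof.* Assume that (i) fails at $x_0$, and write $w_0=w_{x_0}$. Each anchor changes its cluster at most $n-1$ times and becomes informed at most once. We work in an epoch in which neither happens anywhere.

Let $\operatorname{dist}(y)$ be the least number of hops within which $x_0$ hears $y$ in this epoch. Every anchor with $\operatorname{dist}(y)\le R$ is uninformed, since its log reaches $x_0$. By Lemma 2(b), it also satisfies $\|w_y-w_0\|^2\le\epsilon F$. We proceed in five parts.

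**Part 1 (Nearby clusters).** Let $\operatorname{dist}(x)\le R-2$ and $y\in C_x$. By Lemma 5(a), the set $C_x\cup C_y$ is sound, and its members are uninformed and hear each other within three hops. No cluster grows, so Lemma 5(b) gives $C_x=C_y$. Hence

$$
\mathcal Z=\{C_x:\operatorname{dist}(x)\le R-2\}
$$

is a family of disjoint sets, each recognized by all its members. Communication inside each of them is exact by Lemma 4. If $X\in\mathcal Z$, then (ii) holds, so assume otherwise.

For $Z\in\mathcal Z$, call $u$ *disputed* if $|w_Z(u)-w_0(u)|>\eta/2$. There are at most $4\epsilon F/\eta^2\le\sigma F/100$ such nodes.

For $Z,Z'\in\mathcal Z$, let $\omega(Z,Z')$ be the total coefficient that $Z$ gives to honest links to $Z'$. After $t$ steps of the walk channel, the true message of the leader of $Z'$ has mass at least $\omega^t(Z,Z')-tn^{-c_0}$ at $Z$. Therefore

$$
\omega^t(Z,Z')\ge(\sigma/2)^{t_0}n^{-4}\text{ for some }t\le t_0
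\ \Longrightarrow\ \text{the leader of }Z\text{ hears that of }Z'\text{ in one hop.}\tag{4}
$$

The absence of growth has the following consequence.

> **(N1)** There is no $\mathcal A\subseteq\mathcal Z$ with $|\mathcal A|\ge2$ whose anchors hear each other within four hops and in which every two clusters are joined by a $(w_0,2\delta,K_1/4)$-flow on honest links with ends in $\bigcup\mathcal A$.

Indeed, fix $z\in\bigcup\mathcal A$. By (3), a walk of such a flow has $w_z$-length at most $1-\delta$ with probability at least $1/2$. Conditioning gives a $(w_z,\delta,K_1)$-flow. So $\bigcup\mathcal A$ would be sound, contradicting Lemma 5(b).

In particular, no edge of $\mathcal G$ joins two clusters of $\mathcal Z$. We also obtain the following.

> **(N2)** Two clusters of $\mathcal Z$ are not joined by $\zeta F$ or more honest links, each with at most three inner nodes and $w_0$-length at most $1-2\delta$, such that each inner node lies on at most two of them.

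This holds because the uniform flow on such links has $F\|\ell\|^2\le6/\zeta=K_1/4$.

**Part 2 (Few clusters lack forward links).** Call $Z\in\mathcal Z$ *deficient* if $|\mathcal F(Z)|<\lfloor F/10\rfloor$. We show that fewer than $E$ deficient clusters have a member at distance at most $R-4$.

Let $Z$ be such a cluster. All honest links leaving $Z$ end in clusters of $\mathcal Z$, so no edge joins $Z$ to $X\setminus Z$. By Menger's theorem, $\mathcal G-\mathcal B$ has $F+1$ internally disjoint paths from an anchor in $Z$ to an anchor outside $Z$. On each path, take the first node with a neighbor in $X\setminus Z$. This node is not an anchor. By (H), its predecessor is in $Z$ or is a non-anchor with a neighbor in $Z$. We obtain $F+1$ disjoint honest links leaving $Z$, each with one or two inner nodes.

Discard the links that share an inner node with $\mathcal F(Z)$, have a disputed inner node, or have an inner node with $w_0>1-3\delta$. These number at most $F/5$, $\sigma F/100$ and $F/10$ respectively, the last by Lemma 2(c). So at least $F/2$ links remain.

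By maximality of $\mathcal F(Z)$, each remaining link has an inner node with $w_Z>\eta$. This node lies in $U=\{u:w_0(u)>\eta/2\}$. Cut each link at its first inner node in $U$, and let $S_Z\subseteq U$ be the set of endpoints. Then $|S_Z|\ge F/2$ and $|U|\le2F/\eta=EF/4$.

Suppose there were $E$ such clusters. By inclusion–exclusion, the pairwise intersections of their sets would have total size at least $EF/4$. Two of the sets would then share at least $F/(2E)\ge\zeta F$ nodes. Join the cut links at these nodes, removing any repetition. The resulting links have $w_0$-length at most $1-3\delta+\eta$, contradicting (N2).

**Part 3 (Usable links).** For $Z\in\mathcal Z$, let $O_Z$ consist of its disputed nodes and the inner nodes of $\mathcal P(Z)$. The construction of the mutual families gives the following.

> **(M)** An honest link between distinct $Z,Z'\in\mathcal Z$ with one to three inner nodes, all satisfying $w_0\le3\eta/2$, has an inner node in $O_Z\cup O_{Z'}$.

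Otherwise both leaders would have approved it, which would put its inner nodes in $O_Z$.

Call a non-deficient $Z$ *rich* if $|\mathcal P(Z)|\ge\sigma F$, and *poor* otherwise. Set $d(Z)=|\mathcal P(Z)|$ if $Z$ is rich and $d(Z)=\lfloor F/10\rfloor$ if it is poor. Then $d(Z)\ge\max\{\sigma F,|\mathcal P(Z)|\}$. Moreover, $|O_Z|\le4d(Z)$ for rich $Z$, and $|O_Z|\le4\sigma F$ for poor $Z$.

Call a mutual link *light* if it is honest and its inner nodes satisfy $w_0\le3\eta$. A light link between two clusters of $\mathcal Z$ belongs to both mutual families.

Call a forward link of a poor cluster $Z$ *spare* if it is honest and its inner nodes avoid $O_Z$. These nodes satisfy $w_0\le3\eta/2$. No two spare links share their first inner node $u$, since the link through $u$ between their clusters would violate (M).

Discard a spare link of $Z$ if it shares its second inner node with a spare link whose first inner node is in $O_Z$. By the previous paragraph, this discards at most $|O_Z|$ links of $Z$. No two *retained* spare links share a second inner node. If their inner nodes were $(u,h)$ and $(u',h)$, the link through $(u,h,u')$ would violate (M).

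Thus each node is an inner node of at most two retained links. By (M), a retained link ending in $Z'\in\mathcal Z$ has an inner node in $O_{Z'}$. Hence

$$
\text{at most }2|O_{Z'}|\text{ retained links end in }Z'. \tag{5}
$$

The *usable* links of a rich cluster are its light links, and those of a poor cluster are its retained links. In both cases we count only links ending in non-deficient clusters of $\mathcal Z$.

A non-deficient $Z$ with a member at distance at most $R-6$ has at least $0.9\,d(Z)$ usable links. To see this, count the losses from its relevant family, which has $d(Z)$ links.

- At most $0.02\,d(Z)$ links meet $\mathcal B$. This follows from disjointness if $d(Z)>100F$. Otherwise the leader's test bounds their number by $6\eta\,d(Z)+\tau F$.
- Among the honest links, at most $\sigma F/100$ fail to be light if $Z$ is rich, and at most $8\sigma F$ fail to be retained if $Z$ is poor. Either number is at most $0.01\,d(Z)$.
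- The remaining links end at distance at most $R-4$. By Part 2 and (N2), at most $E\zeta F\le0.01\,d(Z)$ of them end in deficient clusters.

**Part 4 (All close clusters are deficient).** Suppose that a non-deficient $Z_0$ has a member at distance at most $R-8$. Let $Q(Z,Z')$ count the usable links from $Z$ to $Z'$, and let $\mathcal R$ be the range of $Z_0$ under $P=D^{-1}Q$. Since $\omega\ge P/2$, (4) places the leader of every cluster of $\mathcal R$ at distance at most $R-6$. Part 3 and Lemma 6(a) give $\|\hat Q^2\|>1/4$.

Write $\hat Q=Q_1+Q_2+Q_3$. Here $Q_1$ contains the rich rows, $Q_2$ the entries from poor to poor clusters, and $Q_3$ those from poor to rich clusters. By (5) and the Schur test, $\|Q_2\|\le10\sqrt\sigma$ and $\|Q_3\|\le3$. Also $Q_3^2=0$. If $\|Q_1\|\le2\sqrt\sigma$, then

$$
\|\hat Q^2\|\le(12\sqrt\sigma)^2+6\cdot12\sqrt\sigma<1/4.
$$

Hence $\|Q_1\|>2\sqrt\sigma$. The matrix $Q_1$ is entrywise at most the normalized adjacency matrix of the light links in $\mathcal R$. Lemma 6(b) therefore gives a nonempty $\mathcal U\subseteq\mathcal R$ in which each $Z$ has $d'(Z)>\sigma d(Z)$ light links to other members.

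Let $P'$ be the simple random walk on these links. It is reversible, and $\omega\ge(\sigma/2)P'$ on $\mathcal U$. Fix $Z_1\in\mathcal U$, and let $\mathcal R'$ be its range under $P'$. For each $Z\in\mathcal R'$ there is $t\le t_0$ with $(P')^t(Z_1,Z)\ge n^{-3}$, and then $(P')^t(Z,Z_1)\ge n^{-4}$. By (4), the leaders of $Z$ and $Z_1$ hear each other in one hop. So all anchors of $\mathcal R'$ hear each other within four hops.

Apply Lemma 6(a), and then Lemma 6(b) with $s=1/16$, using the degrees $d'$. We obtain a subfamily of $\mathcal R'$ in which every cluster has more than $\sigma^2F/16$ disjoint light links to other members.

Proposition 2 in Section V now gives a further subfamily $\mathcal A$ with $|\mathcal A|\ge2$, in which every two clusters are joined by a flow with $F\|\ell\|^2\le K_0$. These flows use honest links with ends in $\bigcup\mathcal A$ and with inner nodes satisfying $w_0\le3\eta$. Hence

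$$
\langle w_0,\ell\rangle\le\sqrt{3\eta F}\,\|\ell\|\le1/4.
$$

Condition on $w_0$-length at most $1/2$, which at most doubles the load. Since $4K_0\le K_1/4$, the resulting flows contradict (N1).

**Part 5 (Few clusters cover everything).** By Parts 2 and 4, fewer than $E$ clusters of $\mathcal Z$ have a member at distance at most $R-8=2E$. Start with $C_{x_0}$. As long as the chosen clusters do not cover $X$, some honest link leaves their union, by the path argument of Part 2. Add the cluster at its other end.

The $i$-th cluster has a member at distance at most $2(i-1)$. So the process covers $X$ with fewer than $E$ clusters, connected by honest links. Crossing a cluster takes one route hop, and crossing a link takes one short hop. This proves (ii). ∎

We now state the main results. The *public string* consists of the random bits used in Lemma 1 and Proposition 1.

**Theorem 1.** There is a deterministic protocol, reading a public string of length $n^{O(1)}$, whose rounds, communication and computation are bounded by $(nk)^{O(1)}$ and which has the following properties for all $n$ and $F$.

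(a) For all but a $2^{-n}$ fraction of strings, it solves Problem 1 simultaneously for all graphs satisfying Assumption 1, all messages and all $F$-total Byzantine attacks. The adversary may know the string.

(b) For every string, no honest agent outputs a false message for an honest sender.

*Proof.* We first build a list channel on which all honest agents hear each other.

Suppose $F$ is bounded by a constant. For each sender and each set $Y$ of at most $F$ agents, flood the first message received while ignoring the agents in $Y$. The choice $Y=\mathcal B$ delivers the true message.

For larger $F$, fix a string satisfying Lemma 1 and Proposition 1, and run Algorithm 3. For each honest agent, take the indicator vector $w$ of $F$ of its honest neighbors. A seed that vanishes on these neighbors has $\langle w,\hat b_\xi-b\rangle=F$. So Lemma 1, applied to these vectors, gives a first stage satisfying (H) with $\Psi=F$.

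Suppose a stage satisfies (H) and ends in case (i) of Lemma 7. Its pools are fixed before its children start, so Lemma 1 applies to them. For the resulting seed $\xi'$, the objective in Algorithm 3 differs from $\|w-b\|^2-|\mathcal B|$ by at most $\rho F/4$ on every pool. The corresponding child therefore satisfies (H) with $\Psi-\rho F/2$ in place of $\Psi$.

Since $\Psi$ cannot become negative, some stage ends in case (ii). Every honest agent has a neighbor among the anchors of that stage. Take the union, over all stages, of $2E+2$ hops of the short and route channels. This is the required list channel, and the agents need not know which stage succeeded.

To exchange messages, run Algorithm 1 on this channel, with all agents as participants and single edges as links. The verifier $x$ accepts a copy of $y$ if some distribution on walks from the root to that copy visits each identifier other than $x,y$ at most $1/(F+1)$ times in expectation. This is a linear program. As before, $x$ outputs a message that is accepted in at least $n+1$ graphs.

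Let $x,y$ be honest, and consider a graph of Lemma 3. An accepting distribution meets $\mathcal B$ with probability at most $F/(F+1)$. So one of its walks avoids $\mathcal B$, and the accepted copy is genuine. This argument does not use the string, and it proves (b).

Conversely, $x$ and $y$ are adjacent or are joined by $F+1$ internally disjoint paths of $\mathcal G-\mathcal B$. By Lemma 3(c), these paths lift to genuine copies. So the genuine copy of $y$ is accepted, which proves (a). ∎

**Theorem 2.** Let Assumption 1 hold, and fix a string as in Theorem 1(a). The following are achieved deterministically, at polynomial cost per agreement or learning step.

(a) If $n\ge3F+1$, the agents reach Byzantine agreement.

(b) If no learner is Byzantine, the learners' iterates equal the attack-free iterates (1) on every sample path, whatever the Byzantine relays do. In particular, they have the same limits.

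(c) If $n\ge3F+1$ and learners may be Byzantine, all honest learners run (1) with the average of one common vector of reward reports, which is correct in every honest coordinate. Their critics are identical at every step, and the average they use differs from $\bar r_{t+1}$ by at most $2Fr_{\max}/|\mathcal L|$.

*Proof.* One use of Theorem 1 simulates a round of a complete network. Whatever is output for a Byzantine sender, including nothing, is something that sender could have sent directly.

On a complete synchronous network with $n\ge3F+1$, the deterministic polynomial protocol of [22] makes all honest agents agree on a sender's bit, with the correct value if the sender is honest. This gives (a).

For (b), the learners exchange their rewards by Theorem 1 and compute $\bar r_{t+1}$ exactly. Induction on $t$ gives the claim.

For (c), apply (a) to every bit of every reward report, and clip the reports to $[-r_{\max},r_{\max}]$. At most $F$ coordinates differ from the true rewards. ∎

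**Remark 1.** We do not construct the public string explicitly. Its required properties are finite conditions depending only on $n$ and $F$, so each agent could find the first suitable string by exhaustive search. The polynomial bounds on rounds and communication therefore hold with no shared string at all.

**Remark 2.** The exponent is a very large constant, so the result is a complexity bound rather than a practical design. Our attack model is also incomparable with that of [7]. We allow whole agents to be compromised, but we keep the graph and the compromised set fixed.

## V. Routes and Flows in Well-Connected Sets

It remains to prove the two graph results used above. Neither depends on the lemmas of Section IV. Both must handle nodes that lie on the links of many different parts, and both do so by the following construction.

Suppose that each of several disjoint sets of anchors, called parts, *owns* a family of disjoint links to other parts. Each link has at least one inner node and is read starting from its owner. Fix integers $M_1,\dots,M_5\ge2$. For $i=1,\dots,5$ in turn, whenever a node is the $i$-th inner node of at least $M_i$ uncut links, cut all these links just after that node.

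The resulting prefixes, and the links left whole, are called *spokes*. The *tip* of a spoke is the last inner node it retains. The spokes of one part have distinct tips. Each node occurs in position $i$, before the tip, in fewer than $M_i$ spokes.

**Proposition 1 (Routes).** There is a polynomial-time algorithm that maps a merge sequence for a fused set $A$, together with the public string, to a list of routes whose anchors lie in $A$. Except for a $2^{-n-1}$ fraction of strings, the following holds for all $\mathcal B$ and all sequences of the polynomial length produced by Algorithm 2. If every flow avoids $\mathcal B$ with probability at least $\delta/2$, then every two anchors of $A$ are joined by a route in the list that lies in $\mathcal G-\mathcal B$.

*Proof.* We give a randomized construction that connects $A$ while avoiding $\mathcal B$ with probability $n^{-O(1)}$. Polynomially many repetitions and a union bound over the $2^{n^{O(1)}}$ inputs then prove the claim. All connections consist of initial segments of listed links, so those avoiding $\mathcal B$ lie in $\mathcal G-\mathcal B$.

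First connect the anchors joined by a link of the sequence that has no inner node. Then proceed in rounds, taking the current components as parts. It suffices to show that a round, with constant probability, avoids $\mathcal B$ and reduces the number of parts by a constant factor. Indeed, $O(\log n)$ such rounds connect $A$.

*Choosing links.* For a part $Z\ne A$, take the first merge that joins a subset of $Z$ to a subset of $A\setminus Z$. Every walk of its flow contains a link between $Z$ and $A\setminus Z$. Taking the first such link gives a distribution on links whose load is at most that of the flow.

Put $\beta=\delta/2$. Draw $m=\lfloor\beta F/(2K_1)\rfloor$ links independently, and delete those sharing an inner node with another draw. Two draws share one with probability at most $\|\ell\|^2\le K_1/F$. So each draw survives and avoids $\mathcal B$ with probability at least $\beta/2$.

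Let $\alpha=\beta^2/(16K_1)$, and call $Z$ *lucky* if at least $\alpha F$ of its surviving links avoid $\mathcal B$. By averaging, each part is lucky with probability at least $\beta/4$. By averaging again, a constant fraction of the parts is lucky with constant probability. Fix such an outcome.

*Forming spokes.* Choose constants $M_i\ge2$ successively with $M_i-1\ge20(M_1+\dots+M_{i-1})/\alpha$, and put $M=\sum_iM_i$. Call a spoke *dirty* if it meets $\mathcal B$ before its tip. There are at most $MF$ dirty spokes. Hence at most $\alpha F/4$ tips carry more than $4M/\alpha$ of them.

At most $(M_1+\dots+M_{i-1})F$ dirty spokes were cut at step $i$. So at most $\alpha F/20$ of the cutting nodes of that step had fewer than two non-dirty spokes cut there. Over all steps, this excludes at most another $\alpha F/4$ tips.

Each lucky part thus has at least $\alpha F/2$ *good* spokes, defined by three properties:

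- the spoke avoids $\mathcal B$;
- its tip carries at most $4M/\alpha$ dirty spokes;
- it is whole, or it shares its tip with a non-dirty spoke of another part.

*Merging.* Independently, mark each node with probability $1/(2F)$ and keep each spoke with probability $1/2$. A spoke is *active* if it is kept and its tip is marked. Connect parts through active whole links and through pairs of active spokes with a common tip. Each connection has at most 11 identifiers.

Let $\mathcal E_h$ be the event that no active spoke with tip $h$ meets $\mathcal B$. These events are independent. At most $(M+1)F$ of them can fail, each with probability at most $1/(2F)$. So all of them hold with probability at least $2^{-M-1}$.

Conditioned on this, the choices at different tips remain independent. Each good spoke makes a connection with probability at least $2^{-4M/\alpha-2}/(2F)$. Hence each lucky part is connected to another part with constant probability. By averaging, a constant fraction of all parts is merged with constant probability. ∎

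**Proposition 2 (Flows).** Let $\mathcal U$ be a nonempty family of parts. Suppose each owns $m\ge1$ disjoint honest links, with one to three inner nodes, to other parts of $\mathcal U$. Then there is $\mathcal A\subseteq\mathcal U$ with $|\mathcal A|\ge2$ in which every two parts are joined by a flow with $\|\ell\|^2\le C_0/m$. The flow uses only honest links whose ends lie in $\bigcup\mathcal A$ and whose inner nodes lie on the given links.

*Proof.* Form spokes with all $M_i=2$. For each tip $h$, let the hyperedge $e_h$ consist of the owners of the spokes with tip $h$. If there is only one such spoke, it is whole, and we add the part at its far end to $e_h$. Thus $|e_h|\ge2$. Any two members of $e_h$ are joined by an honest link contained in these spokes. We use only such links.

*An expanding subfamily.* For $\mathcal A\subseteq\mathcal U$, put

$$
g(\mathcal A)=\sum_h\max\{|e_h\cap\mathcal A|-1,\,0\}.
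$$

Then $g(\mathcal U)\ge m|\mathcal U|/2$. Choose an inclusion-minimal $\mathcal A$ with

$$
g(\mathcal A)>\frac m2\big(|\mathcal A|-|\mathcal A|^{3/4}\big).
$$

Its size $n'$ is at least 2. From now on, restrict all hyperedges to $\mathcal A$.

Split $\mathcal A$ into $\mathcal A_1$ of size $i\le n'/2$ and its complement $\mathcal A_2$. By minimality, the number of hyperedges meeting both sides is

$$
g(\mathcal A)-g(\mathcal A_1)-g(\mathcal A_2)>\frac m2\big(i^{3/4}+(n'-i)^{3/4}-n'^{3/4}\big)\ge\frac{m\,i^{3/4}}8. \tag{6}
$$

*Small diameter.* Give the nodes arbitrary lengths $p\ge0$. Let $c_h$ be $p(h)$ plus twice the largest length that precedes $h$ on a spoke with tip $h$. Members of $e_h$ are within distance $c_h$ of each other. A spoke has at most two inner nodes before its tip, and each node precedes the tip in at most two spokes. Hence $\|c\|\le6\|p\|$.

Order the parts by their distances $0=d_1\le d_2\le\dots\le d_{n'}$ from a fixed part. A hyperedge *crosses gap $i$* if it meets both the first $i$ parts and the rest. The gaps $d_{i+1}-d_i$ crossed by $e_h$ sum to at most $c_h$.

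Fix a power of two $s\le n'/2$, and consider the gaps $i\le n'/2$ with $s\le i<2s$. Let $\Delta_s$ be their total length. Select all hyperedges with an owner among the first $2s$ parts. There are at most $2sm$ of them.

Any other hyperedge crossing one of these gaps consists of a far end before the gap and an owner beyond position $2s$. It therefore crosses all later gaps under consideration. Among these hyperedges, select the $sm$ with the earliest far ends, or all of them if there are fewer.

We have selected at most $3sm$ hyperedges. By (6), each gap under consideration is crossed by at least $ms^{3/4}/8$ selected ones. The Cauchy–Schwarz inequality gives

$$
\frac{ms^{3/4}}8\,\Delta_s\le\sqrt{3sm}\,\|c\|,\qquad\text{so}\qquad\Delta_s\le48\sqrt3\,s^{-1/4}\,\frac{\|p\|}{\sqrt m}.
$$

Summing over $s$, more than half of the parts lie within distance $530\|p\|/\sqrt m$ of the fixed part. Any two such balls intersect. So every two parts are within distance $1060\|p\|/\sqrt m$.

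*The flow.* Between two given parts, choose a flow minimizing $\|\ell\|$. By first-order optimality, every walk between them has $\ell$-length at least $\|\ell\|^2$. Taking $p=\ell$ gives $\|\ell\|^2\le1060\|\ell\|/\sqrt m$, and hence $\|\ell\|^2\le C_0/m$. ∎

## VI. Conclusion

We have shown that exact communication in the presence of $F$ Byzantine agents takes polynomial time on every unknown $(2F+1)$-connected network, without cryptography. Any synchronous Byzantine-resilient algorithm for the complete graph that does not rely on private channels therefore runs on all such networks, with polynomial overhead and unchanged guarantees. For actor-critic learning, this removes every effect of corrupted relaying under a graph condition that is optimal for reliable communication and checkable in polynomial time. A small exponent, an explicit public string and an extension to time-varying graphs remain open.

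## References

[1] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," *ICML*, 2018.

[2] M. Figura, K. C. Kosaraju, and V. Gupta, "Adversarial attacks in consensus-based multi-agent reinforcement learning," *ACC*, 2021.

[3] L. Ye et al., "Resilient multiagent reinforcement learning with function approximation," *IEEE Trans. Autom. Control*, 2024.

[4] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[5] H. Zhang, E. Fata, and S. Sundaram, "A notion of robustness in complex networks," *IEEE Trans. Control Netw. Syst.*, 2015.

[6] Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu, "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," *WiOpt*, 2024.

[7] H. Lee and D. Panagou, "Fully Byzantine-resilient multi-agent reinforcement learning," arXiv:2609.25701, 2026.

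[8] D. Dolev, "Unanimity in an unknown and unreliable environment," *FOCS*, 1981.

[9] A. Maurer, S. Tixeuil, and X. Défago, "Communicating reliably in multihop dynamic networks despite Byzantine failures," *SRDS*, 2015.

[10] S. Bonomi, G. Farina, and S. Tixeuil, "Multi-hop Byzantine reliable broadcast with honest dealer made practical," arXiv:1903.08988, 2019.

[11] L. Subramanian, R. H. Katz, V. Roth, S. Shenker, and I. Stoica, "Reliable broadcast in unknown fixed-identity networks," *PODC*, 2005.

[12] B. S. Chlebus, D. R. Kowalski, and J. Olkowski, "Fast agreement in networks with Byzantine nodes," *DISC*, 2020.

[13] Y. Hitron and M. Parter, "Broadcast CONGEST algorithms against adversarial edges," *DISC*, 2021.

[14] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "Distributed connectivity decomposition," *PODC*, 2014.

[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

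[16] J. Komlós and E. Szemerédi, "Topological cliques in graphs," *Combin. Probab. Comput.*, 1994.

[17] I. Benjamini and G. Kozma, "A resistance bound via an isoperimetric inequality," *Combinatorica*, 2005.

[18] T. P. Hayes, "A simple condition implying rapid mixing of single-site dynamics on spin systems," *FOCS*, 2006.

[19] M. Yamashita and T. Kameda, "Computing on anonymous networks: Part I," *IEEE Trans. Parallel Distrib. Syst.*, 1996.

[20] L. Adleman, "Two theorems on random polynomial time," *FOCS*, 1978.

[21] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, 1980.

[22] D. Dolev, M. J. Fischer, R. Fowler, N. A. Lynch, and H. R. Strong, "An efficient algorithm for Byzantine agreement without authentication," *Information and Control*, 1982.
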